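# Rank versus Noise: Near-Optimal NP-Hardness of Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank minimization methods for sensor network localization look for a low-dimensional placement that fits the measured distances. For $n$ sensors, a semi-definite relaxation followed by a Johnson–Lindenstrauss projection achieves relative error $O(\sqrt{\log n/r})$ in dimension $r\ge\log n$, without using the low dimension of the network at all. We prove that, unless P = NP, no polynomial-time method does much better in the worst case. This holds even if every measured distance is 1 or 2 and the network has an exact placement on a line, where sensors may coincide. For each $\varepsilon>0$, it is NP-hard to bring the maximum error below a constant $c(\varepsilon)$ in dimension $(\log n)^{1-\varepsilon}$, or below $r^{-1/2}/\mathrm{polylog}(r)$ in any dimension $r\le n^{1-\varepsilon}$. The same bounds hold for positive semi-definite completion of a rank-two matrix.

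**Keywords:** Semi-Definite Rank Minimization, Sensor Network Localization, Matrix Completion, Dimension Reduction, Hardness of Approximation

## 1 Introduction

This paper studies how well one can solve the problem

$$\min_{\mathbf X\succeq0}\ rank(\mathbf X),\quad s.t.\ \ |\mathbf X_{uu}+\mathbf X_{vv}-2\mathbf X_{uv}-\ell_{uv}^2|\le\delta\ \text{ for all }uv\in E. \tag{1}$$

Here $E$ is the set of measured pairs among $n$ sensors, $\ell_{uv}$ is a measured distance, and $\delta$ is the noise level. A feasible matrix of rank $r$ is the Gram matrix of a placement in $\mathbb R^r$.

Dropping the rank gives the relaxation of (Biswas and Ye 2004), whose solutions often have too many dimensions. Trace, log-det and Schatten-$p$ objectives try to remove them. Yuan and Ghanem (2016) instead treat the rank exactly, through a complementarity constraint. Their method converges to a KKT point if its multiplier stays bounded, and it often reaches lower ranks than its competitors in experiments.

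This leaves a basic question. If the network really is low-dimensional, what rank can an efficient method guarantee at noise level $\delta$? Rank $O(\min\{n,\delta^{-2}\log n\})$ is always available for bounded lengths, by relaxation and projection. We show that this is close to the best possible guarantee, even for networks on a line.

**Challenges and Contributions:** Three obstacles have to be overcome. The results below assume P ≠ NP, and Theorem 1 states them precisely.

**(a)** Distance data cannot impose linear relations accurately, since an error $\delta$ lets a midpoint move by $\sqrt\delta$. We build linkages that still enforce orthogonality to within $O(\delta)$. This is what produces the correct power of $\delta$.

**(b)** The rank to be excluded is almost the size of the instance. We turn a low-dimensional placement into operators with a spectral gap, and amplify the gap almost without loss. At noise $n^{-\alpha}$, no polynomial-time method can guarantee rank $n^{\min\{1,2\alpha\}-\varepsilon}$. The exponent is optimal for every $\alpha>0$.

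**(c)** At constant noise, the errors are too large for that argument. We extract local probability distributions instead, and use the low dimension to sample the variables. At a small constant noise level depending on $\varepsilon$, no polynomial-time method can guarantee rank $(\log n)^{1-\varepsilon}$. This exponent is also optimal.

**Organization and Notations:** Section 2 gives the setting and earlier work. Section 3 presents the reduction and the main theorem, Section 4 proves the two lower bounds, and Section 5 concludes. Logarithms have base 2. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. A *reflection* is a symmetric orthogonal matrix. Shannon entropy is $\mathrm{Ent}$ and binary entropy is $h_2$. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

## 2 Preliminaries and Related Work

### 2.1 Preliminaries

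A *network* is a graph with edge lengths $\ell_{uv}\in\{1,2\}$. Its *partial matrix* has diagonal entries 1 and entries $\cos(\pi\ell_{uv}/3)=\pm\frac12$ on the edges. A *$\delta$-solution in $\mathbb R^r$* is a family of vectors $z_u\in\mathbb R^r$ of either of two types:

- *Distance type:* $\big|\|z_u-z_v\|^2-\ell_{uv}^2\big|\le\delta$ on every edge.
- *Gram type:* $\langle z_u,z_v\rangle$ is within $\delta$ of every specified entry of the partial matrix.

We reduce from systems of $M$ equations in variables $x_1,\dots,x_N\in\{\pm1\}$. Each equation $C$ says that four variables, not necessarily distinct, sum to zero. There is an absolute $\zeta>0$ for which it is NP-hard to distinguish satisfiable systems from *far* systems, in which every assignment violates at least a $\zeta$ fraction of the equations.

This follows from the PCP theorem (Arora et al. 1998) and the local reduction from 3SAT to 1-in-3-SAT (Schaefer 1978). One adds a common extra variable to all clauses and expresses each negated occurrence by an equation $x+x+x'+x'=0$.

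By repeating equations and adjusting $\zeta$, we assume that $M$ is a sufficiently large power of 4. We also assume that every variable occurs. Let $\mathcal V$ be the law of the variable found at a uniformly random one of the $4M$ positions. A *character* is a product of variables.

We use two known facts.

**Fact 1** (Kalton and Roberts 1983). Let $\nu$ be a real function on the subsets of a finite set. Suppose $\nu(\emptyset)=0$ and $|\nu(A\cup B)-\nu(A)-\nu(B)|\le\beta$ for all disjoint $A,B$. Then some signed measure is within $45\beta$ of $\nu$ on every subset.

**Fact 2.** Let random bits $y_1,\dots,y_t$ be encoded in an $r\times r$ density matrix. Suppose each $y_l$ can be recovered by some measurement with error probability $p_l$. Then $\mathrm{Ent}(y)\le\log r+\sum_l h_2(p_l)$.

Fact 2 is the random access code bound of (Nayak 1999), allowing dependent bits. If $Q$ is the encoding system, then $I(y;Q)\le\log r$. Subadditivity, data processing and Fano's inequality give $\mathrm{Ent}(y|Q)\le\sum_l\mathrm{Ent}(y_l|Q)\le\sum_lh_2(p_l)$.

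### 2.2 Related Work

We review upper bounds first, then hardness results, and then the sources of our techniques.

A feasible semi-definite system with $m$ equations has a solution of rank at most $\sqrt{2m}$ (Barvinok 1995; Pataki 1998). With relative error $\delta$, distance constraints can be met in rank $O(\delta^{-2}\log n)$ (Johnson and Lindenstrauss 1984; So, Ye, and Zhang 2008). Larsen and Nelson (2017) construct point sets that need this dimension over a wide range of $\delta$. Such examples do not address networks that have an exact low-dimensional placement.

Table 1: NP-hardness results for localization and positive semi-definite (PSD) completion.

| Problem and reference | True rank | Rank that is hard to reach | Noise |
|---|---|---|---|
| **(a)** localization (Saxe 1979) | 1 | 1 | 0 |
| **(b)** completion (E.-Nagy, Laurent, and Varvitsiotis 2013) | 2 | 2 | 0 |
| **(c)** completion (Hardt et al. 2014) | $d\ge6$ | $2d-1$ | $O(d^{-6})$ |
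| **(d)** completion (Chawin and Haviv 2025) | large constant $d$ | order $d/(\delta^2\log\frac1\delta)$ | $2^{-O(d)}\le\delta\le\frac17$ |
| **(e)** both [this paper] | 1, resp. 2 | $(\log n)^{1-\varepsilon}$ | constant depending on $\varepsilon$ |
| **(f)** both [this paper] | 1, resp. 2 | $n^{\min\{1,2\alpha\}-\varepsilon}$ | $n^{-\alpha}$ |

The closest result is **(d)**. At fixed noise, its ratio between the two ranks is bounded. Chawin and Haviv also obtain arbitrary constant ratios at fixed noise, under assumptions related to the Unique Games Conjecture. For matrix subspaces over finite fields, Guruswami, Ren, and Tang (2026) use moment matrices to separate rank one from any constant rank under P ≠ NP, and from larger ranks under stronger assumptions.

Our amplification step combines derandomized squaring (Rozenman and Vadhan 2005) with the walks of (Ta-Shma 2017), whose operator version is due to Jeronimo et al. (2022). Rounding nearly commuting operators by successive measurements comes from entangled games; see (Ito, Kobayashi, and Matsumoto 2009). Conditioning on a few variables is a standard way to round relaxations (Barak, Raghavendra, and Steurer 2011).

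## 3 Proposed Reduction

Section 3.1 encodes Boolean identities by distances. Section 3.2 assembles the network and states the theorem. Section 3.3 discusses its meaning.

### 3.1 Linkages for Boolean Functions

Let $\mathcal F$ be a family of functions $\{\pm1\}^N\to\{\pm1\}$ that contains $1$ and is closed under negation. Create one sensor for each $f\in\mathcal F$, and join $f$ to $-f$ with length 2.

A *rhombus over $(f,g)$* consists of four new sensors $c_{jk}$, with $j,k\in\{+,-\}$. Join $c_{jk}$ to the sensors $jf$ and $kg$ with length 1. Call $c_{++},c_{--}$ *even* and the other two corners *odd*. Join each even corner to each odd corner with length 2. We combine rhombi in two ways.

- A *sum gadget* is available when $f_1+f_2+f_3+f_4=0$ on all satisfying assignments. It consists of rhombi over $(f_1,f_2)$ and $(-f_3,-f_4)$ that share $c_{++}$ and share $c_{--}$.
- A *product gadget* has a multiplier $g$ and a set $\mathcal A\subseteq\mathcal F$ with $g\mathcal A\subseteq\mathcal F$. It consists of a rhombus over $(f,fg)$ for each $f\in\mathcal A$. All even corners in the gadget are joined to all odd corners with length 2.

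A product gadget thus imposes about $|\mathcal A|^2$ constraints using only $4|\mathcal A|$ new sensors.

**Lemma 1.** *If the system is satisfiable, such a network has an exact placement on the line, and its partial matrix has a PSD completion of rank two. For any system, a $\delta$-solution in $\mathbb R^r$ with $\delta\le1/100$ yields vectors $v_f=-v_{-f}\in\mathbb R^r$ such that:*

1. *$\|v_f\|^2=1+O(\delta)$ and $0.9\le\|v_f\|\le1.1$.*
2. *For each sum gadget, $\|v_{f_1}+v_{f_2}+v_{f_3}+v_{f_4}\|=O(\sqrt\delta)$.*
3. *For each product gadget there are vectors $p_f,q_f$ with*
$$v_f=p_f+q_f+O(\sqrt\delta),\quad v_{fg}=p_f-q_f+O(\sqrt\delta),\quad \langle p_f,q_{f'}\rangle=O(\delta)$$
*for all $f,f'\in\mathcal A$.*

*Proof.* Given a satisfying $x$, put sensor $f$ at $f(x)$. In a rhombus over $(f,g)$, put $c_{jk}$ at $jf(x)+kg(x)$. All rhombus lengths are correct, and shared corners agree. In a product gadget, the corners of one parity all lie at 0 and the others lie at $\pm2$. This gives the placement. Replacing position $t$ by the planar unit vector at angle $\pi t/3$ gives the completion.

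Now take a $\delta$-solution. Suppose $u,u'$ are joined with length 2, and both are joined to $w$ with length 1. In the distance type,
$$\|z_u+z_{u'}-2z_w\|^2=2\|z_u-z_w\|^2+2\|z_{u'}-z_w\|^2-\|z_u-z_{u'}\|^2\le5\delta .$$
In the Gram type, expansion gives $\|z_u+z_{u'}-z_w\|^2\le9\delta$. Define
$$v_f=\frac{z_f-z_{-f}}2,\qquad p=\frac{z_{c_{++}}-z_{c_{--}}}4,\qquad q=\frac{z_{c_{+-}}-z_{c_{-+}}}4,$$
with all three denominators replaced by $\sqrt3$ in the Gram type. Part 1 is immediate.

Apply the midpoint estimate to the four sides of a rhombus over $(f,g)$. This gives $v_f=p+q+O(\sqrt\delta)$ and $v_g=p-q+O(\sqrt\delta)$. The two rhombi of a sum gadget have the same $p$, which proves part 2.

Finally, $\langle p_f,q_{f'}\rangle$ is a constant multiple of an alternating sum of four squared distances, or of four inner products. Their target values are equal, so it is $O(\delta)$. □

### 3.2 Reduction Framework

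We need short words that amplify a spectral gap. For operators $T_\sigma$ and a word $w=\sigma_1\cdots\sigma_L$, write $T_w=T_{\sigma_L}\cdots T_{\sigma_1}$.

**Lemma 2.** *Fix an integer $s\ge2$. Let $\Sigma$ be an alphabet whose size is a power of 4, and let $\gamma,\Lambda\in(0,\frac12]$ be rational. In time polynomial in $|\Sigma|/(\gamma\Lambda)$ and the input length, one can list a multiset $\mathcal W$ of words of a common length $L$, with*
$$L=O_s\big((\gamma^{-1}\log\Lambda^{-1})^2\big),\qquad |\mathcal W|\le(|\Sigma|/\gamma)^{O_s(1)}\Lambda^{-2-O(1/s)},$$
*such that the following holds. If $T_\sigma$ are contractions of a Hilbert space with $\|\mathbb E_\sigma T_\sigma\|\le1-\gamma$, then $\|\mathbb E_{w\in\mathcal W}T_w\|\le\Lambda$.*

*Proof.* This is a variant of the operator amplification of (Jeronimo et al. 2022). The supplementary material below gives a full proof. □

Put $\theta_r=c_0/\log^2(2r)$, where the small rational constant $c_0$ is fixed in Lemma 4.

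---

**Algorithm 1: From Equations to a Sensor Network**

(S.0) Choose $s$ and $r_*$ as in (a) below. Let $\Sigma$ have $16M$ letters: one *variable letter* for each of the $4M$ positions, $4M$ *filter letters*, and $8M$ *blank letters*. The character of a word is the product of the variables at its variable letters.

(S.1) For each power of four $r\le r_*$, obtain $\mathcal W_r$ from Lemma 2 with $\gamma=\theta_r^2/128$ and $\Lambda=1/(16\sqrt r)$. Let $\mathcal P$ be the set of characters of all prefixes of these words.

(S.2) Build a first network on the functions $\pm\chi,\pm\chi x_i,\pm\chi x_ix_j$, for $\chi\in\mathcal P$ and $i,j\le N$. For each $i$, add the product gadget with multiplier $x_i$ and set $\{\chi,\chi x_j:\chi\in\mathcal P,\ j\le N\}$. For each $\chi\in\mathcal P$ and equation $C$, add the sum gadget $(\chi x_i)_{i\in C}$.

(S.3) Put $k=\lfloor\log\log M\rfloor$ and $m_0=2^{\lfloor(\log M)/k^2\rfloor}$. Identify the positions with the field of order $4M$, and fix $m_0$ field elements. A *sample* is the list of variables at the positions $a+bj$, where $j$ runs over these elements and $a,b$ are field elements. A *view* is a tuple $w$ of at most $k$ characters that together involve only up to $k^2$ variables of one sample and the variables of one equation.

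(S.4) Build a second network on all functions $f\circ w$, where $w$ is a view and $f:\{\pm1\}^{|w|}\to\{\pm1\}$. Equal functions share one sensor. Within each view, add a sum gadget for every quadruple summing to zero identically. Also add, for each function of the view as multiplier, the product gadget on all functions of the view. For each equation $C$, add the sum gadget $(\mathrm{sat}_C,\mathrm{sat}_C,-1,-1)$, where $\mathrm{sat}_C$ is $1$ if $C$ holds and $-1$ otherwise.

(S.5) Output the disjoint union of the two networks.

---

Two properties can be checked at once.

**(a) Size.** There are $(4M)^2$ samples and $m_0^{k^2}\le M$, so there are $M^{O(1)}$ views. Each has at most $2^{2^k}\le M$ functions, which can be compared through truth tables on at most $k^2+4$ variables. The second network therefore has size $M^{O(1)}$.

The first network has $O(M^2|\mathcal P|)$ sensors. By Lemma 2, the total is $n\le M^{b}r_*^{1+O(1/s)}$ for an integer $b=b(s)$. Take $r_*=M^{sb}$, with $s$ large in terms of $\varepsilon$. Then the algorithm runs in polynomial time, and
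$$n^{1-\varepsilon}\le r_*,\qquad \log n=O_\varepsilon(\log M). \tag{2}$$

**(b) Completeness.** If the system is satisfiable, Lemma 1 gives an exact placement on the line and an exact rank-two completion.

**Theorem 1. *Hardness of Localization.*** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following two cases are NP-hard to distinguish, for networks with $n$ sensors and lengths in $\{1,2\}$.*

- *YES: The network has an exact placement on the line, and its partial matrix has a PSD completion of rank two.*
- *NO: Every $\delta$-solution in $\mathbb R^r$, of either type, satisfies*
$$\delta\ge\frac{c}{\sqrt r\,\log^{24}(2r)}\qquad\text{if }1\le r\le n^{1-\varepsilon}, \tag{3}$$
$$\delta\ge c\qquad\text{if }1\le r\le(\log n)^{1-\varepsilon}. \tag{4}$$

*Proof.* By (a) and (b), it remains to prove Eq (3) and Eq (4) for far systems. Sections 4.1 and 4.2 do this. □

### 3.3 Discussions

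**(i) The anchored model.** The localization model of (Yuan and Ghanem 2016) minimizes the rank of a PSD matrix with leading block $\mathbf I_d$. The residuals of the squared distances must have $q$-norm at most $\delta$, where $q\in\{1,2,\infty\}$.

Add to our network an anchor at the origin, at distance 1 from a sensor representing the constant 1. In the YES case the optimum is $d$. In the NO case, any feasible matrix of rank $r$ gives a $\delta$-solution in $\mathbb R^r$. So for fixed $d$, unless P = NP, no polynomial-time method can guarantee rank $(\log n)^{1-\varepsilon}$ for $\delta<c$, or rank $n^{\min\{1,2\alpha\}-\varepsilon}$ for $\delta\le n^{-\alpha}$. This covers exact reformulations as well as surrogates.

**(ii) Tightness.** For a YES instance, one can solve the relaxation to accuracy $1/n$ and then project, deterministically if desired (Engebretsen, Indyk, and O'Donnell 2002). This gives error $O(\sqrt{\log n/r})$ for $\log n\le r\le n$. Hence Eq (3) is tight up to a factor $\sqrt{\log n}\,\mathrm{polylog}(r)$. Also, unless P = NP, the range in Eq (4) cannot extend to a large constant times $\log n$.

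**(iii) Scope.** The theorem is a worst-case statement about the maximum error. Its YES placements have coinciding sensors, and the measured pairs are not determined by a radio range. It makes no claim about randomly sampled networks.

## 4 Analysis of the Reduction

Throughout this section the system is far. We fix a $\delta$-solution in $\mathbb R^r$ and the vectors of Lemma 1. We may assume $\delta\le1/100$ by taking $c\le1/100$.

### 4.1 Small Noise and Large Rank

We first turn near-orthogonality into a reflection.

**Lemma 3.** *Let $(p,q)$ be a finitely supported random pair of vectors in $\mathbb R^r$. Suppose $\mathbb E\langle p,q'\rangle^2\le\Delta^2$, where $(p',q')$ is an independent copy. Then some reflection $R$ satisfies $\mathbb E\|R(p+q)-(p-q)\|^2\le4\sqrt r\Delta$.*

*Proof.* Let $A=\mathbb Epp^T$ and $B=\mathbb Eqq^T$. Let $P$ project onto the nonnegative eigenspaces of $A-B$. In the corresponding block form, $A_{11}\succeq B_{11}\succeq0$, $B_{22}\succeq A_{22}\succeq0$ and $A_{12}=B_{12}$. Therefore
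$$\Delta^2\ge\mathrm{tr}(AB)\ge\|B_{11}\|_F^2+\|A_{22}\|_F^2.$$
For $R=2P-I$, the error vector is $2Pq-2(I-P)p$. Its expected squared norm is $4(\mathrm{tr}B_{11}+\mathrm{tr}A_{22})\le4\sqrt r\Delta$. □

Next we show that reflections which nearly obey a far system have no nearly invariant matrix. Write $D_C=\sum_{i\in C}R_i$, counted with multiplicity. Below, $i,j\sim\mathcal V$ are independent and $C$ is a uniform equation.

**Lemma 4.** *If $c_0$ is small enough, then for all reflections $R_1,\dots,R_N$ of $\mathbb R^r$ and all $\Phi\in\mathbb R^{r\times r}$ with $\|\Phi\|_F=1$, at least one of*
$$\mathbb E\|[R_i,\Phi]\|_F^2,\qquad \mathbb E\|[R_i,R_j]\Phi\|_F^2,\qquad \mathbb E\|D_C\Phi\|_F^2$$
*exceeds $\theta_r^2$.*

*Proof.* Suppose not, and write $\theta=\theta_r$. Let $t=\lceil128\zeta^{-1}\log(2r)\rceil$, and draw $i_1,\dots,i_t$ independently from $\mathcal V$. For signs $y_l$, put
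$$P_l=\tfrac12(I+y_lR_{i_l}),\qquad \Phi_m=P_m\cdots P_1\Phi .$$
For an array $F$ of random matrices indexed by signs, let $\|F\|_\star^2=\mathbb E\sum_y\|F\|_F^2$. Multiplying on either side by $P_l$, with a new sign $y_l$, preserves this norm. So, given the indices, $\|\Phi_t\|_F^2$ is a probability law for $y$, with marginals $\|\Phi_m\|_F^2$. We bound its entropy from both sides.

Move the projections across $\Phi$ one at a time. The $l$-th move changes the array by
$$P_m\cdots P_{l+1}[P_l,\Phi]P_{l-1}\cdots P_1,$$
which has norm at most $\theta$. Hence $\|\Phi_m-\Phi P_m\cdots P_1\|_\star\le m\theta$.

Let $K$ be $D_C$, or the commutator for two independent indices, possibly among $i_1,\dots,i_t$. Then $\|K\|\le4$, and so
$$\|K\Phi_m\|_\star\le\theta+4m\theta\le5t\theta. \tag{5}$$

*Upper bound.* Since $(R_{i_l}-y_lI)P_l=0$,
$$(R_{i_l}-y_lI)\Phi_t=\sum_{m>l}P_t\cdots P_{m+1}[R_{i_l},P_m]\Phi_{m-1}.$$
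By Eq (5), this has norm at most $5t^2\theta$. Encode $y$ by the density matrix $\Phi_t\Phi_t^T/\|\Phi_t\|_F^2$. Measuring $R_{i_l}$ recovers $y_l$ with average error at most $(5t^2\theta)^2/4$. For small $c_0$, Fact 2 and concavity give
$$\mathrm{Ent}(y\mid i_1,\dots,i_t)\le\log r+t\,h_2(7t^4\theta^2)\le\zeta t/64 .$$

*Lower bound.* Fix $m<t$. Given the first $m$ indices and signs, let $\xi_i$ be the more likely value of $y_{m+1}$ when $i_{m+1}=i$. Let $e=\Pr[y_{m+1}\ne\xi_{i_{m+1}}]$. Then $\|(R_i-\xi_iI)\Phi_m\|_\star^2=4e$ for a fresh $i\sim\mathcal V$.

The assignment $\xi$ violates at least a $\zeta$ fraction of the equations, and each violated sum has absolute value at least 2. Thus
$$2\sqrt\zeta\le\Big\|\sum_{i\in C}\xi_i\Phi_m\Big\|_\star\le5t\theta+8\sqrt e .$$
For small $c_0$ this gives $e\ge\zeta/64$. Since $h_2(p)\ge2p$ on $[0,\frac12]$, each new sign has conditional entropy at least $\zeta/32$. The total is at least $\zeta t/32$, a contradiction. □

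**Proof of Eq (3).** We use the first network. By Eq (2), and after padding with zero coordinates, we may assume that $r\le r_*$ is a power of four. This affects only $c$. Put $\beta=\sqrt r\,\delta$ and $\eta=\theta_r/4$.

*Choosing reflections.* Take a uniform word of $\mathcal W_r$ and a uniform position in it. Let $\sigma$ be the letter there, and let $\chi$ be the character of the preceding prefix. With independent $i,j\sim\mathcal V$, consider the three random pairs
$$(\chi,i),\qquad(\chi x_j,i),\qquad(\chi,\text{the variable of }\sigma).$$
In the third pair, use variable 1 when $\sigma$ is not a variable letter.

Mix these three laws equally. For each variable, condition the mixture on that variable, and apply Lemma 3 to the vectors $p_f,q_f$ of its product gadget. By Lemma 1, this gives reflections $R_1,\dots,R_N$ with
$$\mathbb E\|R_iv_f-v_{fx_i}\|^2=O(\beta) \tag{6}$$
under the mixture, and hence under each of the three laws of $(f,i)$.

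*Filtering.* Define
$$H=\mathbb E\,[R_i,R_j]^T[R_i,R_j]+\mathbb E\,D_C^2 ,\qquad 0\preceq H\preceq20I.$$
By Eq (6), both $R_iR_jv_\chi$ and $R_jR_iv_\chi$ have mean squared distance $O(\beta)$ from $v_{\chi x_ix_j}$. By Eq (6) and the sum gadgets, $\mathbb E\|D_Cv_\chi\|^2=O(\beta)$. Therefore $\mathbb E\langle v_\chi,Hv_\chi\rangle=O(\beta)$.

Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalue at most $\eta^2$. Then
$$\mathbb E\|\Pi v_\chi-v_\chi\|^2=O(\beta/\eta^2). \tag{7}$$

*The spectral gap.* Let $B_\sigma$ be $R_i$ for a letter of variable $i$, $\Pi$ for a filter letter, and $I$ for a blank letter. The maps $T_\sigma(\Phi)=B_\sigma\Phi B_\sigma$ are self-adjoint contractions for the Frobenius norm. Their mean $T$ is PSD, because half the letters are blank. For $\|\Phi\|_F=1$,
$$\langle\Phi,(I-T)\Phi\rangle\ge\tfrac18\mathbb E\|[R_i,\Phi]\|_F^2+\tfrac14\|(I-\Pi)\Phi\|_F^2 .$$
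Suppose the left side were at most $\eta^2/8$. Then $\mathbb E\|[R_i,\Phi]\|_F^2\le\eta^2$ and $\langle\Phi,H\Phi\rangle\le\eta^2+10\eta^2\le\theta_r^2$, contrary to Lemma 4. Hence $\|T\|\le1-\eta^2/8=1-\theta_r^2/128$.

*Amplification.* For a uniform $w\in\mathcal W_r$, Lemma 2 now gives
$$\mathbb E\|B_wv_1\|^2=\mathrm{tr}\,\mathbb E\,T_w(v_1v_1^T)\le\sqrt r\,\Lambda\|v_1\|^2\le\tfrac18 .$$
Let $\chi_w$ be the character of $w$. Telescoping along the word, and using Eq (6), Eq (7) and Cauchy–Schwarz, we get
$$\mathbb E\|B_wv_1-v_{\chi_w}\|^2=O(L^2\beta/\eta^2).$$
Since $\|v_{\chi_w}\|\ge0.9$, the two displays force $L^2\beta/\eta^2=\Omega(1)$. Finally $L=O_\varepsilon(\log^{10}(2r))$ and $\eta^{-2}=O(\log^4(2r))$, which yields Eq (3). □

### 4.2 Constant Noise

We now use the second network. Suppose $r\le(\log n)^{1-\varepsilon}$ and $\delta\le\delta_0$, where $\delta_0>0$ is small in terms of $\varepsilon$. We derive a contradiction for large $M$. Put $\tau=C_1\sqrt{\delta_0}$, with $C_1$ a large absolute constant.

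**Lemma 5.** *Every view $w$ has a probability law $\pi_w$ on $\{\pm1\}^{|w|}$ such that*
$$|\langle v_{f\circ w},v_{g\circ w}\rangle-\mathbb E_{\pi_w}[fg]|\le\tau$$
*for all sign functions $f,g$. If a view $w'$ equals $\psi\circ w$, then the image of $\pi_w$ under $\psi$ is within $2\tau$ of $\pi_{w'}$ in $\ell_1$.*

*Proof.* We omit $\circ\,w$. Put $f_A=1-2\cdot\mathbf 1_A$ and $\nu(A)=\frac12\langle v_1,v_1-v_{f_A}\rangle$. For disjoint $A,B$ we have $f_A+f_B-f_{A\cup B}-1=0$. By Lemma 1, $\nu$ is additive up to $O(\sqrt\delta)$. Moreover $\nu(\emptyset)=0$, $\nu\ge-O(\delta)$, and the whole set has value $1+O(\delta)$.

The signed measure from Fact 1 therefore has negative part $O(\sqrt\delta)$ and total mass $1+O(\sqrt\delta)$. Normalize its positive part to get $\pi_w$. Then $\langle v_1,v_f\rangle=\mathbb E_{\pi_w}f+O(\sqrt\delta)$ for all $f$.

The product gadget with multiplier $f$ gives $\langle v_f,v_g\rangle=\langle v_1,v_{fg}\rangle+O(\sqrt\delta)$, which proves the first claim. The second follows by testing both laws against all sign functions of $w'$. □

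The low dimension lets one sample stand for all the variables. Partition the ball of radius 2 in $\mathbb R^r$ into at most $(9/\tau)^r$ cells of diameter at most $\tau$. Compare the cell frequencies of the vectors $v_{x_i}$ in a random sample with those under $\mathcal V$.

The entries of a random sample are pairwise independent with law $\mathcal V$. So the expected $\ell_1$ difference is at most $\sqrt{(9/\tau)^r/m_0}$, which is at most $\tau$ for large $M$ by Eq (2). Fix a sample $S$ with difference at most $\tau$. For every 2-Lipschitz $\varphi$ with $\varphi(0)=0$,
$$\mathbb E_{i\in S}\,\varphi(v_{x_i})=\mathbb E_{i\sim\mathcal V}\,\varphi(v_{x_i})+O(\tau). \tag{8}$$

The next lemma says that no short view predicts the variables of $S$ well.

**Lemma 6.** *Let $u$ be a view of length at most $k-4$ that involves only up to $k^2$ variables, all from $S$. Put*
$$b_i(z)=|\pi_{(u,x_i)}(z,1)-\pi_{(u,x_i)}(z,-1)|.$$
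*Then for all weights $a(z)\in[0,1]$,*
$$\mathbb E_{i\in S}\sum_za(z)b_i(z)\le(1-\zeta/2)\sum_za(z)\pi_u(z)+O(\tau).$$

*Proof.* By linearity we may assume $a=\mathbf 1_A$. Let $f^A$ be $f$ with its signs reversed on $A$, and set
$$\varphi(v)=\max_f\tfrac12\langle v_{f\circ u}-v_{f^A\circ u},v\rangle .$$
By Lemma 5, $\varphi(v_{x_i})=\sum_{z\in A}b_i(z)+O(\tau)$. Let $f_i$ attain the maximum for $v_{x_i}$.

Append the four variables of an equation $C$ to $u$. Under the law of this view, $C$ fails with probability $O(\tau)$, by the gadget for $\mathrm{sat}_C$. For each $i\in C$, the event that $z\in A$ and $x_i\ne f_i(z)$ has probability $\frac12(\pi_u(A)-\varphi(v_{x_i}))+O(\tau)$. A union bound gives
$$\pi_u\{z\in A:(f_i(z))_i\text{ violates }C\}\le\tfrac12\sum_{i\in C}\big(\pi_u(A)-\varphi(v_{x_i})\big)+O(\tau).$$
The left side averages over $C$ to at least $\zeta\pi_u(A)$. Hence $\mathbb E_{i\sim\mathcal V}\varphi(v_{x_i})\le(1-\zeta/2)\pi_u(A)+O(\tau)$. Now apply Eq (8). □

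**Proof of Eq (4).** Fix an integer $B$ with $(1-\zeta/4)^B\le\tau$, and put $j=k-B-4$. Starting from the empty view, we build a view of length $j$ one character at a time. Each character uses at most $B$ variables of $S$, so all tuples below are views once $k\ge B$.

*Adding a nearly unbiased bit.* Let $w$ be the current view, and let $u$ be $w$ followed by fewer than $B$ variables of $S$. Write its outcome as $z=(h,y)$, where $h$ is the outcome of $w$. Define
$$a(z)=\pi_u(y\mid h),\qquad \kappa(u)=\sum_za(z)\pi_u(z).$$
Conditional laws on null events are chosen arbitrarily. Thus $\kappa(u)$ is the collision probability of $y$ given $h$, and $\kappa(w)=1$.

Let $\bar\pi$ be the $z$-marginal of $\pi_{(u,x_i)}$. Lemma 5 gives $\|\bar\pi-\pi_u\|_1\le2\tau$, and hence $\sum_z\bar\pi(h)\,|\bar\pi(y\mid h)-a(z)|\le4\tau$. Since $b_i(z)\le\bar\pi(z)\le\bar\pi(h)$,
$$\kappa(u,x_i)=\sum_z\frac{\bar\pi(z)^2+b_i(z)^2}{2\bar\pi(h)}\le\frac12\sum_za(z)\big(\pi_u(z)+b_i(z)\big)+O(\tau).$$
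By Lemma 6, some $i\in S$ has $\kappa(u,x_i)\le(1-\zeta/4)\kappa(u)+O(\tau)$. After $B$ such choices, $\kappa=O(\tau)$.

By Parseval's identity, $\kappa$ is the average of $\mathbb E_h[\mathbb E(\chi\mid h)^2]$ over the $2^B$ products $\chi$ of the appended coordinates. So some $\chi$ has $\mathbb E_h|\mathbb E(\chi\mid h)|=O(\sqrt\tau)$. Append this character to $w$.

*The final law is spread out.* Let $\pi$ be the law of the final view. The average absolute conditional bias of a bit is 1-Lipschitz in the $\ell_1$ distance between laws. Lemma 5 compares $\pi$ directly with each prefix view, so errors do not accumulate. Every bit therefore has average absolute bias $O(\sqrt\tau)$ under $\pi$, given the earlier bits.

A bit with bias $b$ has entropy at least $1-|b|$. Thus $\mathrm{Ent}(\pi)\ge(1-\varepsilon/8)j$ when $\delta_0$ is small.

Put $K=2^{(1-\varepsilon/2)j}$, and call an outcome *heavy* if its mass exceeds $1/K$. If the heavy outcomes had total mass at least $\frac12$, then $\mathrm{Ent}(\pi)\le1+(1-\varepsilon/4)j$. This is impossible for large $M$.

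*Packing.* Fix a sign function $f$ and choose $g$ uniformly. Heavy outcomes contribute at most $\frac12$ to $\mathbb E_\pi[fg]$. Hoeffding's inequality on the other outcomes gives
$$\Pr_g\big[\mathbb E_\pi[fg]>\tfrac34\big]\le e^{-K/32}.$$
So a maximal family with pairwise correlations at most $\frac34$ has at least $e^{K/32}$ members. By Lemma 5, their vectors are at mutual distance at least $\frac12$ when $\tau\le1/16$.

A ball of radius 2 in $\mathbb R^r$ holds at most $9^r$ such points. Hence $r=\Omega(K)=\Omega_\varepsilon((\log M)^{1-\varepsilon/2})$. By Eq (2), this contradicts $r\le(\log n)^{1-\varepsilon}$ for large $M$. □

## 5 Conclusions

Unless P = NP, the promise that a network lies on a line gives an efficient method little worst-case advantage over relaxation and projection. Our bounds determine the exponent of the attainable rank for polynomially small noise, and approach the optimal power of $\log n$ as a constant noise level decreases.

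One range remains open. When $\delta$ is a fixed negative power of $\log n$, our lower bound is roughly the larger of $\delta^{-2}$ and $\log n$, while the upper bound is their product.

## Supplementary Material: Proof of Lemma 2

Put $K=s^2$. Let $\lambda$ be the largest power of $\frac12$ with $2^K\lambda^{K-s}\le\Lambda$.

**Stage 1: reaching norm $\lambda$.** On any square number of vertices there is an explicit 8-regular graph whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$. This is the Margulis–Gabber–Galil graph; see (Hoory, Linial, and Wigderson 2006, Section 8).

Suppose the mean operator of the current alphabet has norm at most $\mu_j=\exp(-\gamma(3/2)^j)$, as it does for $j=0$. Put this graph on the alphabet and raise it to the power $2(9+\lceil9\gamma(3/2)^j\rceil)$. Its nontrivial normalized eigenvalues are then at most $\rho=\mu_j^2/8$ in absolute value. So its transition matrix is $(1-\rho)J+\rho C$, where $J$ is averaging and $\|C\|\le1$.

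Take the directed edges, read as two-letter words, as the new alphabet. Its size is again a power of 4. Its mean operator has norm at most
$$(1-\rho)\mu_j^2+\rho=\mu_j^2\Big(1+\frac{1-\mu_j^2}8\Big)\le\mu_j^{3/2}=\mu_{j+1}.$$

Stop at the first $j$ with $\gamma(3/2)^j\ge\log(1/\lambda)$. The mean operator $\bar T$ now has norm at most $\lambda$. The alphabet has size $Q\le|\Sigma|(\gamma\lambda)^{-O(1)}$. Each new letter is a word of length $2^j=O((\gamma^{-1}\log\lambda^{-1})^2)$.

**Stage 2: reaching norm $\Lambda$.** Identify the new alphabet with $\mathbb F_2^{\log Q}$, and let $\Gamma$ be its $s$-th power. Alon et al. (1992) give an explicit multiset $Z\subseteq\Gamma$ of size $O((s\log Q/\lambda)^2)$ on which every nontrivial group character has mean at most $\lambda$ in absolute value.

Start at a uniform $Y_1\in\Gamma$, and add independent uniform elements of $Z$ to get $Y_2,\dots,Y_K$. At time $t$, output coordinate $t\bmod s$ of $Y_t$. Let $\mathcal W$ be the multiset of outputs. Then
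$$|\mathcal W|=Q^s|Z|^{K-1}=O_s(Q^{s+1}\lambda^{-2K})\le(|\Sigma|/\gamma)^{O_s(1)}\Lambda^{-2-O(1/s)},$$
and the word length is as claimed.

Consider functions on $\Gamma$ with values in the Hilbert space. Let $U_t$ apply, at each point, the operator of its coordinate $t\bmod s$. Let $J$ be averaging over $\Gamma$, and write one step of the walk as $J+E$, so that $\|E\|\le\lambda$. On constant functions,
$$\mathbb E_wT_w=JU_K(J+E)U_{K-1}\cdots(J+E)U_1J .$$
Expand this into $2^{K-1}$ terms. Each term is a product of blocks $JU_{t+l}E\cdots EU_{t+1}J$ whose lengths $l$ sum to $K$. There are three cases.

- If $l=1$, the block has norm at most $\lambda$.
- If $2\le l\le s$, the block vanishes. Indeed, $E$ is a combination of translations whose coefficients sum to zero. For any fixed translations, the block reads $l$ distinct coordinates of a uniform point. It therefore equals $\bar T^{\,l}$, whatever the translations are.
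- If $l>s$, the block has norm at most $\lambda^{l-1}$.

Every block thus has norm at most $\lambda^{l(1-1/s)}$. Hence $\|\mathbb E_wT_w\|\le2^K\lambda^{K-s}\le\Lambda$. □
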